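# Learning to route adaptively from short probe trips: A sharp correlation threshold for latent Gaussian networks of polynomial growth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast spatial correlations must decay for short probe trips to support near-optimal adaptive routing. The network has polynomial growth and may contain cycles. Travel times are known, bounded, increasing Lipschitz functions of a Gaussian vector, whose covariance matrix has eigenvalues bounded away from zero and entries decaying like distance to the power $-\alpha$. For $\alpha>1/2$, we prove that it is nearly optimal to fix waypoints before departure and to adapt only between consecutive waypoints. Hence, for fixed $\varepsilon$, a policy within a factor $1+\varepsilon$ of the best adaptive policy can be learned in near-linear time. This requires only trips of bounded length, with logarithmically many observations per nearby pair of edges. The threshold is sharp. For $\alpha\le 1/2$, a constant-factor loss can be unavoidable even with unlimited data from trips of length proportional to the network size. For $\alpha<1/2$, approximating the optimum within some constant factor is NP-hard even with known parameters.

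## 1 INTRODUCTION

When travel times are spatially dependent, every edge that a driver crosses says something about the edges ahead. Using this information requires an estimate of the dependence and a policy that acts on it. This paper asks when both can be obtained efficiently, with a guarantee on the travel time of the resulting policy.

### 1.1 Background and motivation

Kamphuis et al. (2025) estimate the mean and covariance matrix of Gaussian travel times from probe vehicles, each of which observes one path. In their experiments, a routing heuristic does about as well with these estimates as with the true parameters.

A guarantee relative to the *optimal* policy faces two obstacles. First, their covariance bound requires every pair of edges concerned to lie on a common probe trip, which is unrealistic for distant edges. Second, the state of the optimal policy is the entire observed trajectory, so exact dynamic programming is infeasible even with known parameters. One would like to ignore distant pairs and old observations. But many weak correlations can add up to an accurate prediction, and a driver can steer so as to exploit them.

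### 1.2 Existing literature & research gap

#### 1.2.1 Discussion of earlier papers

Papadimitriou and Yannakakis (1991) and Polychronopoulos and Tsitsiklis (1996) study edge costs that are drawn once and revealed during the trip. These problems are intractable in general; see also Fried et al. (2013). Waller and Ziliaskopoulos (2002) obtain polynomial algorithms under one-step dependence. Huang and Gao (2018) treat trajectory-adaptive routing with finitely many scenarios.

Gaussian models are used for adaptive routing by Liu et al. (2013) and Dey et al. (2014). Flajolet et al. (2018) account for distributional uncertainty when travel times are independent, and Matsypura et al. (2026) give guarantees for learning a fixed path. For partially observed control problems, Golowich et al. (2022) derive quasi-polynomial planning from exponentially fast forgetting.

#### 1.2.2 Research gap

We know of no earlier polynomial-time approximation scheme for adaptive routing under power-law dependence, nor of a result identifying when short probe trips suffice. Approximating the law of the future in total variation does not resolve these questions. When $\alpha<1$, the mutual information between two adjacent stretches of road can grow without bound.

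### 1.3 Contributions

All results concern the model in the abstract, made precise in Assumptions 1–4. Let $q$ be the number of edges.

- For $\alpha>1/2$, Theorem 1 shows that fixed waypoints, at a spacing independent of $q$, lose at most a factor $1+\varepsilon$. The benchmark may remember everything, explore and backtrack.
- For $\alpha>1/2$, Theorem 2 learns such a policy from trips of bounded length in near-linear time. On long journeys, it also matches the on-time probability of every policy up to $\varepsilon$, for all deadlines at once, if the deadline is extended by a factor $1+\varepsilon$.
- Theorem 3 shows that learning from short trips fails for $\alpha\le1/2$. Theorem 4 shows that approximation is NP-hard for $\alpha<1/2$.

The constants in the positive results depend heavily on $\varepsilon$.

### 1.4 Statistical aspects

The main step conditions an arbitrary policy on a coarse description of its own route. This description has small entropy. A transport inequality then converts the conditioned process into an implementable policy with fixed waypoints.

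Several ingredients come from elsewhere. Coarse skeletons are standard in first-passage percolation (Alexander, 1997). The sequential coupling is that of Marton (1986) and Talagrand (1996), whose causal nature is studied by Backhoff et al. (2017). Gunasingam and Wong (2024) couple Gaussian processes through their Cholesky factors; here these factors depend on the chosen route. Our choice of scale is a version of the hole-filling argument of Widman (1971). The statistical lower bound uses the classical second-moment method for mixtures.

### 1.5 Organization

Section 2 explains the exponent $1/2$, and Section 3 introduces the model. Sections 4 and 5 state the positive and negative results, which are discussed in Section 6. The proofs are in Appendices A–D.

## 2 MOTIVATIONAL EXAMPLE

Let $G_n$ be a one-way corridor with $3n$ stages. Each of the first $2n$ stages is a single edge. Each of the last $n$ stages offers an upper and a lower edge, so $q=4n$. Edge $e$ takes time $1+2\Phi(Y_e)$, where $\Phi$ is the standard normal distribution function and the $Y_e$ are jointly Gaussian with standard marginals.

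Let $Y^{(1)}$ collect the first $n$ edges, and $Y^{(3)}$ the $n$ upper edges. The only nonzero correlations are

$$\operatorname{Cov}(Y^{(3)},Y^{(1)})=\theta H,\qquad 0<\theta\le\tfrac12, \tag{1}$$

where $\|H\|_{\rm op}\le1$ and $|H_{ij}|\le n^{-1/2}$.

Every fixed route has expected travel time $6n$. Suppose instead that the driver takes the $j$-th upper edge precisely when $(HY^{(1)})_j<0$. This predictor has correlation $\theta\|H_j\|$ with $Y^{(3)}_j$, where $H_j$ is the $j$-th row of $H$. By the bivariate normal orthant formula, the expected travel time is

$$6n-\frac1\pi\sum_{j=1}^n\arcsin\frac{\theta\|H_j\|}{\sqrt2}\ \le\ 6n-\frac\theta5\|H\|_F^2. \tag{2}$$

For a normalized Hadamard matrix, the relative saving is of order $\theta$. Decay with exponent $\alpha$ permits $\theta$ of order $\min\{1,n^{1/2-\alpha}\}$. Thus for $\alpha\le1/2$, correlations that no short trip can detect are worth a constant fraction of the journey. For $\alpha>1/2$ their value vanishes in this example, and our main task is to prove the same for general networks and policies.

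## 3 NOTATION AND MODEL DESCRIPTION

### 3.1 The traffic network

Let $G=(V,E)$ be a finite multigraph with $q$ edges and no isolated vertices. Each edge is one-way or two-way. Write $\rho(x,y)$ for the least number of edges in a walk from $x$ to $y$.

For edges $e\ne f$, let $d(e,f)$ be the least $r$ such that some walk crosses $f$ exactly $r$ steps after $e$. It is infinite if no such walk exists, and $d(e,e)=0$. The origin $O$ and destination $D$ satisfy $0<\rho(O,D)<\infty$.

### 3.2 The data and model

Let $Y\sim\mathcal N(\mu,\Sigma)$ be indexed by $E$. Edge $e$ has travel time $T_e=\varphi_e(Y_e)$. Fix an integer $K\ge2$ and an exponent $\alpha>0$.

**Assumption 1.** For every vertex and every $r\ge1$, the walks of length at most $r$ from that vertex together use at most $(2r)^K$ edges.

**Assumption 2.** The links $\varphi_e:\mathbb R\to[1,K]$ are known, strictly increasing and $K$-Lipschitz.

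**Assumption 3.** All eigenvalues of $\Sigma$ are at least $1/K$.

**Assumption 4.** Whenever $d(e,f)<\infty$, we have $|\Sigma_{ef}|\le K(1+d(e,f))^{-\alpha}$.

We denote this class of instances by $\mathcal M(K,\alpha)$.

*Remark 1.* A link may equal the identity on the bulk of the distribution. On networks with cycles, purely Gaussian times are unsuitable, because a cycle of negative duration could be repeated indefinitely. The upper bound on travel times is an additional restriction. Correlations may have either sign, and we impose no stationarity, Markov property or upper bound on the spectrum of $\Sigma$.

The data consist of probe trips along deterministic walks. Each trip records its per-edge travel times under an independent copy of $Y$. Let $n_{ef}$ be the number of trips that contain both $e$ and $f$.

### 3.3 Routing policies

The traveler faces a new copy of $Y$, which stays fixed during the journey, and observes $Y_e$ on crossing $e$. A *policy* chooses each edge as a function of the earlier observations and an independent random seed. It stops after finitely many steps, and must then be at its destination.

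We write $e_1,\dots,e_N$ for the edges crossed, $X_0,\dots,X_N$ for the vertices visited, and

$$T^\pi=\sum_{t=1}^N T_{e_t},\qquad \mathrm{OPT}=\inf_\pi\mathbb E\,T^\pi .$$

The infimum is over all policies from $O$ to $D$, which may depend on $\mu$ and $\Sigma$.

## 4 ESTIMATION AND ROUTING

### 4.1 Waypoint policies

Let $w_b(x,y)$ be the infimal expected travel time of policies that start at $x$ without observations and reach $y$ within $b$ steps almost surely. Let $W_b$ be the shortest-path distance from $O$ to $D$ for the weights $w_b$.

A *waypoint policy* fixes vertices $O=x_0,\dots,x_k=D$ and runs such a local policy on each leg, ignoring all observations from earlier legs. By linearity of expectation, $W_b$ is the infimal expected travel time of these policies.

**Theorem 1.** *Let $\alpha>1/2$. There is $C=C(K,\alpha)$ such that, for each $\varepsilon\in(0,1/2]$, some integer $b=b(\varepsilon)$ with $1/\varepsilon\le b\le\exp(\varepsilon^{-C})$ has the following properties in every instance of $\mathcal M(K,\alpha)$. First,*

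$$\mathrm{OPT}\le W_b\le(1+\varepsilon)\,\mathrm{OPT}. \tag{3}$$

*Second, if $\rho(O,D)\ge b$, then every policy $\pi$ satisfies*

$$\mathbb E\,(W_b-T^\pi)^+\le\varepsilon W_b. \tag{4}$$

*For networks in which every walk is a shortest path, one can take $b\le\varepsilon^{-C}$.*

### 4.2 The estimators

Invert the links to recover the observed values of $Y$. Let $\hat\mu_e$ be the average of $Y_e$ over the trips containing $e$. Let $\hat\Sigma_{ef}$ be the average of $(Y_e-\hat\mu_e)(Y_f-\hat\mu_f)$ over the trips containing both edges. These are the estimators of Kamphuis et al. (2025).

**Algorithm 1.** *Given:* the network, the data and $b$.

1. Compute $\hat\mu$, and compute $\hat\Sigma_{ef}$ for $d(e,f)<b$.
2. For each pair with $0<\rho(x,y)\le b$, solve the problem defining $w_b(x,y)$ with the estimated parameters, by the discretization in Appendix C.
3. Run Dijkstra's algorithm with the resulting weights.

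*Return:* the corresponding waypoint policy $\hat\pi$.

**Theorem 2.** *Consider an instance of $\mathcal M(K,\alpha)$ with $\alpha>1/2$. Let $\varepsilon,\delta\in(0,1/2]$ and $b=b(\varepsilon^2/6)$. Suppose that, for a suitable $C=C(K,\alpha)$,*

$$n_{ef}\ge Cb^8\log(2q/\delta)\quad\text{whenever }d(e,f)<b. \tag{5}$$

*With probability at least $1-\delta$ over the data, Algorithm 1 returns a policy such that:*

1. $\mathbb E\,T^{\hat\pi}\le(1+\varepsilon)\,\mathrm{OPT}$.
2. *If $\rho(O,D)\ge b$, then for every policy $\pi$ and every $t>0$,*
$$\mathbb P\big(T^{\hat\pi}\le(1+\varepsilon)t\big)\ge\mathbb P(T^\pi\le t)-\varepsilon.$$

*For fixed $(\varepsilon,K,\alpha)$, the algorithm uses $O(\text{size of the data}+q\log q)$ arithmetic operations and evaluations of the links and their inverses.*

*Remark 2.* For fixed $\varepsilon$ and $\delta$, condition (5) can be met by $O(q\log q)$ trips of at most $b$ edges each. No probe needs to travel from $O$ to $D$, and most of $\Sigma$ may be unidentifiable.

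Call a network *layered* if its vertices lie in layers $0,\dots,L$ and each edge leads one-way to the next layer, with $O$ in layer $0$ and $D$ in layer $L$. An example is a grid in which every move approaches the destination. On such networks, purely Gaussian travel times are covered too.

**Corollary 1.** *Let the network be layered, with $T_e=Y_e$ and $|\mu_e|\le K$. Let Assumptions 1, 3 and 4 hold with $\alpha>1/2$. For $b$ and $C$ depending only on $(\varepsilon,K,\alpha)$, condition (5) suffices to compute, with probability at least $1-\delta$, a policy with $\mathbb E\,T^{\hat\pi}\le\mathrm{OPT}+\varepsilon L$. The running time is as in Theorem 2.*

## 5 LOWER BOUNDS

**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $0<\alpha\le1$, $n\ge n_0$ and $\theta=\frac12\min\{1,n^{1/2-\alpha}\}$. Consider any collection of probe trips on $G_n$ in which at most $cn/\theta^2$ trips have more than $n$ edges. For every procedure that maps the data to a policy $\hat\pi$, some instance of $\mathcal M(6,\alpha)$ on $G_n$ has*

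$$\mathbb E\,T^{\hat\pi}\ge(1+c\theta)\,\mathrm{OPT},$$

*where the expectation includes the data.*

For $\alpha\le1/2$, avoiding a constant loss therefore requires order $q$ trips, each with order $q$ edges. For $1/2<\alpha\le1$, accuracy $\varepsilon$ requires trips of length at least of order $\varepsilon^{-2/(2\alpha-1)}$.

**Theorem 4.** *There is an absolute $c>0$ such that, for each $0<\alpha<1/2$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $1+c$ on $\mathcal M(6,\alpha)$, even for layered networks with known parameters.*

## 6 DISCUSSION

Under Assumptions 1–4 with $K\ge6$, near-optimal adaptive routing can be learned from trips of bounded length if and only if $\alpha>1/2$. Above the threshold, the large-scale route can be chosen a priori, and both estimation and adaptation can be local.

The constants in Algorithm 1 are far too large for direct use. We do not know whether $b$ can be polynomial in $1/\varepsilon$ on all networks. Also open are the computational complexity at $\alpha=1/2$, unbounded travel times on networks with cycles, and on-time guarantees without any extension of the deadline.

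## APPENDIX A. PRELIMINARIES

Regard $Z_e=Y_e-\mu_e$ as a vector in $L^2$, so that $\|Z_e\|^2\le K$. For a fixed walk, let $g_1,g_2,\dots$ be the Gram–Schmidt orthonormalization of $Z_{e_1},Z_{e_2},\dots$. Put $g_s=0$ if $e_s$ was crossed before or the walk has stopped.

Define $\ell_s(e)=\langle Z_e,g_s\rangle$. This number depends only on $e$ and $e_1,\dots,e_s$. With $P=\{e_1,\dots,e_u\}$, Assumption 3 gives

$$\sum_{s\le u}\ell_s(e)^2=\Sigma_{eP}\Sigma_{PP}^{-1}\Sigma_{Pe}\le\min\Big\{K,\ K\sum_{s\le u}\Sigma_{e_se}^2\Big\}. \tag{A1}$$

**Lemma 1.** *The trajectory of a policy can be generated from its seed $\omega$ and independent standard normal innovations $\xi_1,\xi_2,\dots$. The decision at step $t$ is a function of $(\omega,\xi_{<t})$, and*

$$Z_{e_t}=\sum_{s\le t}\ell_s(e_t)\,\xi_s. \tag{A2}$$

*Conversely, every decision rule of this form defines a policy whose trajectory has the law given by (A2).*

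*Proof.* Whether the first $t$ edges form a given walk is determined by the seed and the values on its first $t-1$ edges. Given the history, $Z_{e_t}$ therefore has the same conditional law as along a fixed walk. At a first crossing, let $\xi_t$ be its standardized residual. Otherwise, draw $\xi_t$ independently. For the converse, the traveler computes the residuals from the observations and includes the additional draws in the seed. ∎

We use the inequality of Talagrand (1996): the monotone coupling $(\xi,\eta)$ of a law $\nu$ on $\mathbb R$ with $\mathcal N(0,1)$ satisfies $\mathbb E(\xi-\eta)^2\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,1))$.

**Lemma 2.** *Let $S$ be a countably valued function of $(\omega,\xi)$, with Shannon entropy $\mathcal H(S)$. There are random variables $\eta_t$ with*

$$\mathbb E\sum_t(\xi_t-\eta_t)^2\le2\mathcal H(S)$$

*such that, conditionally on each value of $S$:*

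1. *$\eta_t$ is a standard normal function of $(\omega,\xi_{\le t})$ that is independent of $(\omega,\xi_{<t})$.*
2. *$\xi_t$ is almost surely a function of $(\omega,\xi_{<t},\eta_t)$.*

*Proof.* Let $\mathbb Q=\mathbb P(\cdot\mid S=s)$. Let $\nu_t$ be the conditional law of $\xi_t$ given $(\omega,\xi_{<t})$ under $\mathbb Q$. Since $\mathbb Q\ll\mathbb P$, its distribution function $F_t$ is continuous. Then $\eta_t=\Phi^{-1}(F_t(\xi_t))$ has both properties. Talagrand's inequality and the chain rule give

$$\mathbb E_{\mathbb Q}\sum_t(\xi_t-\eta_t)^2\le2\,\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=-2\log\mathbb P(S=s).$$

Average over $s$. ∎

## APPENDIX B. PROOF OF THE MAIN RESULT

Decreasing $\alpha$ enlarges the class, so assume $\beta:=\alpha-1/2\in(0,1/4]$. In Appendices B and C, the constant $C$ depends only on $(K,\alpha)$ and may change between occurrences.

Call step $t$ of a walk *$r$-clean* if

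$$\rho(X_s,X_t)\ge\frac{t-s}{4K}\qquad\text{for all }1\le s\le t-r.$$

Such a step is also $r'$-clean for every $r'\ge r$. Since $\rho(X_s,X_t)\le1+d(e_s,e_t)$, Assumption 4 and (A1) give, for an $r$-clean step,

$$\sum_{s\le t-r}\ell_s(e_t)^2\le C\sum_{j\ge r}j^{-2\alpha}\le Cr^{-2\beta}. \tag{B1}$$

The first proposition shows that old innovations contribute little, even though the traveler can steer according to them.

**Proposition 1.** *For every policy with $N\ge1$, between any endpoints, and every integer $A\ge2$,*

$$\mathbb E\sum_{\substack{t\le N\\ t\text{ is }A\text{-clean}}}\Big|\sum_{s\le t-A}\ell_s(e_t)\xi_s\Big|\le CA^{-\beta}\sqrt{\log A}\ \mathbb EN .$$

*Proof.* Fix $r\in\{A,2A,4A,\dots\}$ and $t>r$. Put $u=\max\{t-2r,0\}$ and

$$M(e)=\sum_{u<s\le t-r}\ell_s(e)\xi_s .$$

Let $v=Cr^{-2\beta}$ be the bound in (B1). For fixed $e$, the coefficients are predictable. Conditionally on $(\omega,\xi_{\le u})$, the exponential martingale inequality therefore bounds the probability of

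$$|M(e)|\ge z\quad\text{and}\quad\sum_{u<s\le t-r}\ell_s(e)^2\le v$$

by $2e^{-z^2/(2v)}$.

Let $B_t$ be the event that $t\le N$ and $t$ is $A$-clean. On $B_t$, the edge $e_t$ satisfies the variance condition. It also belongs to a set of at most $(4r)^K$ edges determined by $X_u$. Hence

$$\mathbb P(B_t,\ |M(e_t)|\ge z)\le2(4r)^Ke^{-z^2/(2v)}\,\mathbb P(N>u).$$

Put $z_r=\sqrt{2v\log(2r(4r)^K)}$. Integrating over $z\ge z_r$ gives

$$\mathbb E\big[|M(e_t)|1_{B_t}\big]\le z_r\,\mathbb P(N\ge t)+\frac{z_r}r\,\mathbb P(N>u).$$

The sum of $\mathbb P(N>u)$ over $t>r$ is at most $r+\mathbb EN$. As $\mathbb EN\ge1$, the last display sums to at most $3z_r\mathbb EN$. Finally, the dyadic pieces cover all $s\le t-A$, and $\sum_rz_r\le CA^{-\beta}\sqrt{\log A}$. ∎

Next we bound the effect of forgetting the past on the Gram–Schmidt vectors.

**Proposition 2.** *Fix a walk and times $0<u<u'\le u+b$. Suppose that each step $t\in[u+A,u']$ is $(t-u)$-clean. Let $g'_s$, for $u<s\le u'$, be the Gram–Schmidt vectors of the walk $e_{u+1},\dots,e_{u'}$ alone. Then*

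$$\sum_{u<s\le u'}\|g_s-g'_s\|^2\le C(A+b^{1-2\beta}).$$

*Proof.* Let $P=\{e_1,\dots,e_u\}$, and let $\gamma_s$ be the variance of $\mathbb E[Z_{e_s}\mid Z_P]$. By (A1) and (B1),

$$\sum_{u<s\le u'}\gamma_s\le C(A+b^{1-2\beta}).$$

It suffices to bound the sum in the statement by $K\sum_s\gamma_s$.

If $e_s$ repeats an edge of the subwalk, both vectors vanish. Otherwise, if $e_s\in P$, then $\|g_s-g'_s\|^2=1\le K\gamma_s$.

The remaining steps cross distinct edges, which form a set $R$ disjoint from $P$. Let $\sigma_s\le\sigma'_s$ be their residual standard deviations in the two orthogonalizations. Then $\langle g_s,g'_s\rangle=\sigma_s/\sigma'_s$, so

$$\|g_s-g'_s\|^2=2(1-\sigma_s/\sigma'_s)\le2\log(\sigma'_s/\sigma_s).$$

Let $\Sigma_{R|P}\succeq I/K$ be the conditional covariance matrix of $Z_R$ given $Z_P$. Over these steps, $\prod\sigma_s^2=\det\Sigma_{R|P}$ and $\prod(\sigma'_s)^2\le\det\Sigma_{RR}$. Their total contribution is thus at most

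$$\log\frac{\det\Sigma_{RR}}{\det\Sigma_{R|P}}\le\operatorname{Tr}\big(\Sigma_{R|P}^{-1}(\Sigma_{RR}-\Sigma_{R|P})\big)\le K\operatorname{Tr}(\Sigma_{RR}-\Sigma_{R|P}).$$

The last trace is the sum of $\gamma_s$ over these steps. ∎

The third proposition locates the detours of a walk.

**Proposition 3.** *The steps of any walk can be partitioned into intervals with the following properties, where $h(t)$ is the length of the interval containing $t$.*

1. *Each interval $(s,t]$ of length at least two has $\rho(X_s,X_t)\le(t-s)/(2K)$.*
2. *Each step $t$ is $4Kh(t)$-clean.*

*Proof.* Work backwards from $t^*=N$. Let $s^*\le t^*$ be the smallest time with $\rho(X_{s^*},X_{t^*})\le(t^*-s^*)/(2K)$. Record $(s^*,t^*]$ if $s^*<t^*$, and $(t^*-1,t^*]$ otherwise. Continue from the left endpoint. This gives the first property.

Let $t$ lie in an interval with length $h$ and right endpoint $t^*$, and let $s\le t-4Kh$. Then $s<s^*$, so by minimality

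$$\rho(X_s,X_t)\ge\rho(X_s,X_{t^*})-h>\frac{t-s}{2K}-h\ge\frac{t-s}{4K}.\qquad∎$$

Write $n(a)$ for the number of steps with $h(t)>a$.

**Proposition 4.** *Let $a\ge1$ and $b\ge A:=4Ka$ be integers. Let $\pi$ be a policy from $O$ to $D$ with $\mathbb EN<\infty$. Let $F$ be the sure event or, if $\rho(O,D)\ge b$, any event determined by the trajectory. Then*

$$W_b\,\mathbb P(F)\le\mathbb E\Big[1_F\Big(T^\pi+6K^2\big(n(a)-n(b)\big)-\tfrac12n(b)\Big)\Big]+C\Psi\,\mathbb EN, \tag{B2}$$

*where $\Psi=A^{-\beta}\sqrt{\log A}+A\sqrt{(A+b^{1-2\beta})/b}$.*

*Proof.* Call a step *short* if $h(t)\le a$, *medium* if $a<h(t)\le b$, and *long* otherwise. Put $n_{\rm med}=n(a)-n(b)$.

*Step 1: Blocks.* Call a time $u>0$ *shaded* if $0<t-u<4Kh(t)$ for some medium step $t$. A medium interval of length $h$ shades at most $(4K+1)h$ times. Hence at most $5Kn_{\rm med}$ times are shaded.

Let $k=\lceil N/b\rceil$, and consider the windows $((j-1)b,\min\{jb,N\}]$ for $1\le j\le k$. Long intervals have more than $b$ steps. The steps of a window that are not long therefore form a single, possibly empty, interval $(p,u']$.

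If $[p,u')$ contains an unshaded time, let $u$ be the first one and call $(u,u']$ a *block*. Steps that are neither long nor in a block are *blind*. A blind step $t$ has $t-1$ shaded, so there are at most $5Kn_{\rm med}$ blind steps.

A block in the first window has $u=0$. Thus at most $k-1\le N/b$ blocks have $u>0$. Each of these satisfies the hypothesis of Proposition 2. Indeed, its short steps are $A$-clean, and its medium steps have $t-u\ge4Kh(t)$ because $u$ is unshaded.

*Step 2: The skeleton.* Let $S_0$ record $k$, the vertices $X_{jb}$ for $j<k$, and the values $u,u',X_u,X_{u'}$ for every block. If $u'=N$, record the symbol "end" instead of $u'$. Put $S=(S_0,1_F)$.

For $k=1$, the variable $S_0$ has only one possible value. For $k\ge2$, Assumption 1 leaves at most $b^{C(k-1)}$ values. Give each value the weight $b^{-(C+1)(k-1)}$. The weights sum to at most $b/(b-1)$, so Gibbs' inequality gives

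$$\mathcal H(S_0)\le(C+1)\log b\ \mathbb E(k-1)+2/b.$$

The indicator adds entropy at most $\log2$, and does so only when $N\ge b$. Consequently,

$$\mathcal H(S)\le C\,\frac{\log b}b\,\mathbb EN. \tag{B3}$$

*Step 3: Local policies.* Take $\eta$ from Lemma 2, and condition on a value of $S$. For a block $(u,u']$, let $g'_s$ and $\ell'_s$ be the vectors and coefficients of its own walk. Define

$$Z'_t=\sum_{u<s\le t}\ell'_s(e_t)\eta_s,\qquad T'_t=\varphi_{e_t}(\mu_{e_t}+Z'_t).$$

Regard $(\omega,\xi_{\le u})$, with its conditional law, as a seed. By Lemma 2, the variables $\eta_{u+1},\eta_{u+2},\dots$ are independent standard normals, independent of this seed. Each $e_t$ is a function of the seed and the earlier $\eta_s$. So is the decision to end the block, since $u'$ is either a fixed time or $N$.

By Lemma 1, $(e_t,Z'_t)_{u<t\le u'}$ is therefore the trajectory of a policy that starts without observations. It leads from the fixed vertex $X_u$ to the fixed vertex $X_{u'}$ within $b$ steps. Hence

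$$w_b(X_u,X_{u'})\le\mathbb E\Big[\sum_{u<t\le u'}T'_t\ \Big|\ S\Big].$$

The gaps before, between and after the blocks consist of long intervals and blind steps. Bridge them by paths with the fewest edges, at a cost of at most $K$ per edge. These bridges are determined by $S$. By Proposition 3, they cost at most $n(b)/2+5K^2n_{\rm med}$ on every trajectory with this skeleton.

Every long step of $\pi$ takes at least one time unit, so its block steps take at most $T^\pi-n(b)$ in total. Therefore

$$W_b\le\mathbb E\Big[T^\pi-\tfrac12n(b)+5K^2n_{\rm med}+\sum_{t\text{ in blocks}}|T_{e_t}-T'_t|\ \Big|\ S\Big]. \tag{B4}$$

*Step 4: The coupling error.* Each term of the last sum is at most $K$. Medium steps thus contribute at most $Kn_{\rm med}$. The first $A$ steps of the blocks with $u>0$ contribute at most $KAN/b$.

Every other block step is $A$-clean, both in the whole walk and in its block. For such a step, $|T_{e_t}-T'_t|\le K|Z_{e_t}-Z'_t|$, and (A2) gives

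$$\begin{aligned}|Z_{e_t}-Z'_t|\le{}&\Big|\sum_{s\le t-A}\ell_s(e_t)\xi_s\Big|+\Big|\sum_{u<s\le t-A}\ell'_s(e_t)\eta_s\Big|\\&+\sqrt K\sum_{\max\{t-A,0\}<s\le t}\big(\|g_s-g'_s\|\,|\xi_s|+|\xi_s-\eta_s|\big).\end{aligned}$$

Apply Proposition 1 to $\pi$ and, conditionally on $S$, to each local policy. The first two terms then have expected sum at most $CA^{-\beta}\sqrt{\log A}\,\mathbb EN$.

In the last term, each index $s$ lies in the block and occurs for at most $A$ values of $t$. We have $g_s=g'_s$ in a block with $u=0$, and $\mathbb E\sum_{s\le N}\xi_s^2=\mathbb EN$ by Wald's identity. Cauchy–Schwarz and Proposition 2 give

$$\mathbb E\sum_{s\text{ in blocks}}\|g_s-g'_s\|\,|\xi_s|\le C\sqrt{(A+b^{1-2\beta})/b}\ \mathbb EN.$$

Likewise, Lemma 2 and (B3) give

$$\mathbb E\sum_{s\le N}|\xi_s-\eta_s|\le\sqrt{2\mathcal H(S)\,\mathbb EN}\le C\sqrt{(\log b)/b}\ \mathbb EN.$$

Since $\log b\le Cb^{1-2\beta}$, the errors from steps that are not medium total at most $C\Psi\,\mathbb EN$ in expectation. Multiply (B4) by $1_F$, which is a function of $S$, and take expectations. ∎

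*Proof of Theorem 1.* Let $p=\lceil2/\beta\rceil$. For the pair of scales $(a,a^p)$ we have $\Psi\le Ca^{-\beta/2}$. We can thus choose an integer $a_0$, with $\max\{4K,1/\varepsilon\}\le a_0\le\varepsilon^{-C}$, so that the last term of (B2) is at most $\varepsilon\mathbb EN/2$ for all such pairs with $a\ge a_0$.

Put $a_{i+1}=a_i^p$ and $\kappa=6K^2$. Choose $J\le C\log(1/\varepsilon)$ with

$$\kappa\Big(\frac\kappa{\kappa+1/2}\Big)^{J-1}\le\frac\varepsilon2,$$

and set $b=a_J$. Then $\log b=p^J\log a_0\le\varepsilon^{-C}$.

Let $\pi$ and $F$ be as in Proposition 4 for this $b$. Put $f_i=\mathbb E[1_Fn(a_i)]\le\mathbb EN$. We claim that some $i<J$ satisfies

$$\kappa(f_i-f_{i+1})-\tfrac12f_{i+1}\le\tfrac\varepsilon2\,\mathbb EN.$$

Otherwise, $f_{i+1}\le\kappa f_i/(\kappa+1/2)$ for every $i<J$, while $\kappa f_{J-1}>\varepsilon\mathbb EN/2$. This contradicts the choice of $J$.

Apply (B2) at the scales $(a_i,a_{i+1})$. Since $W_b\le W_{a_{i+1}}$, we obtain

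$$W_b\,\mathbb P(F)\le\mathbb E[1_FT^\pi]+\varepsilon\,\mathbb EN. \tag{B5}$$

Taking $F$ to be the sure event and using $N\le T^\pi$ proves the upper bound in (3). The lower bound holds because waypoint policies are policies.

For (4), note that $\rho(O,D)\le W_b$. Modify $\pi$ so that it switches to a path with the fewest edges just before any step that would violate $t+\rho(X_t,D)\le W_b$. Journeys with $T^\pi<W_b$ are unaffected, so the left side of (4) cannot decrease. Now $N\le W_b$, and (B5) with $F=\{T^\pi<W_b\}$ gives (4).

Finally, if every walk is a shortest path, then $h\equiv1$ and all $f_i$ vanish. In that case $b=a_1$ suffices. ∎

## APPENDIX C. ROUTING WITH ESTIMATED PARAMETERS

*Proof of Theorem 2.* Put $\varepsilon'=\varepsilon^2/6$, so that $b\ge1/\varepsilon'$. Let $m$ denote the right side of (5).

*Estimation.* With bars denoting averages over the trips containing $e$ and $f$,

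$$\hat\Sigma_{ef}=\overline{Z_eZ_f}-(\hat\mu_e-\mu_e)\overline{Z_f}-(\hat\mu_f-\mu_f)\overline{Z_e}+(\hat\mu_e-\mu_e)(\hat\mu_f-\mu_f).$$

Apply Gaussian tail bounds, Bernstein's inequality and a union bound. With probability at least $1-\delta$, all computed estimates have error at most $\zeta=C\sqrt{\log(2q/\delta)/m}$. We work on this event. If the constant in (5) is large, then $Kb\zeta\le1/2$.

Let $P$ be the edge set of a walk of length at most $b$. All entries of $\hat\Sigma_{PP}$ have been computed, and its eigenvalues lie in $[1/(2K),2Kb]$. The corresponding Gaussian densities $\hat f_P$ are consistent under marginalization. They therefore define a trajectory law for every local policy.

The likelihood ratio of this law to the true one is $\hat f_P/f_P$, evaluated on the realized edge set, because the factors due to the policy cancel. Write

$$z=\Sigma_{PP}^{-1/2}Z_P,\qquad v=\Sigma_{PP}^{-1/2}(\hat\mu-\mu)_P,\qquad I+\Delta=\Sigma_{PP}^{-1/2}\hat\Sigma_{PP}\Sigma_{PP}^{-1/2}.$$

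Both $\|v\|$ and $\|\Delta\|_{\rm op}$ are at most $Kb\zeta$, so

$$2\Big|\log\frac{f_P}{\hat f_P}\Big|=\Big|\log\det(I+\Delta)+(z-v)^\top(I+\Delta)^{-1}(z-v)-\|z\|^2\Big|\le Cb\zeta\,(b+\|z\|^2).$$

By Lemma 1, $\|z\|^2\le\sum_{s\le b}\xi_s^2$. The total variation distance is at most $\mathbb E|\log(f_P/\hat f_P)|\le Cb^2\zeta$. Hence the two expected travel times of any local policy differ by at most $Cb^3\zeta$. By (5), this is at most $\varepsilon'/6$.

*Computation.* Divide $[\hat\mu_e-1/\tau,\hat\mu_e+1/\tau]$ into cells of length $\tau$, and assign observations outside this range to the nearest cell. Any local policy can be imitated by one that sees only cells, by feeding the original policy a uniform point from the observed cell.

In the estimated model, the density of the fed values on $P$ converges to $\hat f_P$ in $L^1$ as $\tau\to0$. The eigenvalue bounds make the rate depend only on $(b,K)$. The number of local walks is also bounded in terms of $(b,K)$, and the links are bounded and Lipschitz. The loss from imitation therefore tends to zero uniformly over instances and policies.

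For a sufficiently small $\tau=\tau(b,K)$, apply backward induction to the finite tree of walks and cells. Its leaf weights are integrals in at most $b$ dimensions, which can be evaluated by quadrature. This solves the estimated local problem to within $\varepsilon'/6$, in time depending only on $(b,K)$.

We obtain a policy and a weight $\hat w(x,y)$ such that both $w_b(x,y)$ and the policy's true expected time are within $\varepsilon'/3$ of $\hat w(x,y)$. Since $w_b(x,y)\ge1$, Dijkstra's algorithm gives

$$\mathbb E\,T^{\hat\pi}\le\frac{1+\varepsilon'/3}{1-\varepsilon'/3}\,W_b\le(1+\varepsilon')W_b. \tag{C1}$$

Together with (3), this proves the first claim. For each edge $e$, only boundedly many $f$ have $d(e,f)<b$, and there are $O(q)$ local problems. The running time follows.

*Deadlines.* If $t\le(1-\varepsilon/3)W_b$, then (4) gives $\mathbb P(T^\pi\le t)\le3\varepsilon'/\varepsilon\le\varepsilon$, and the second claim holds. Otherwise, $(1+\varepsilon)t\ge(1+\varepsilon/3)W_b$. Applying (4) to $\hat\pi$ and using (C1) gives $\mathbb E(T^{\hat\pi}-W_b)^+\le2\varepsilon'W_b$. Hence

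$$\mathbb P\big(T^{\hat\pi}>(1+\varepsilon)t\big)\le6\varepsilon'/\varepsilon=\varepsilon.\qquad∎$$

*Proof of Corollary 1.* In a layered network every step is $A$-clean. By (A2),

$$(|Y_{e_t}|-R)^+\le\Big|\sum_{s\le t-A}\ell_s(e_t)\xi_s\Big|+\Big(K+\sqrt K\sum_{t-A<s\le t}|\xi_s|-R\Big)^+.$$

Proposition 1 does not involve the links. We can thus choose $A$, and then an integer $R$, so that $\mathbb E\sum_t(|Y_{e_t}|-R)^+\le\varepsilon L/4$ for every policy.

Let $\psi$ be strictly increasing and $1$-Lipschitz, equal to the identity on $[-R,R]$, and bounded in absolute value by $R+1$. Apply Theorem 2 with the link $R+2+\psi$, the constant $K'=\max\{K,2R+3\}$ and the accuracy $\varepsilon/(2K')$. The loss in this model is at most $\varepsilon L/2$. The shift by $R+2$ affects all routes equally. Replacing $\psi$ by the identity changes the value of any policy by at most $\varepsilon L/4$. ∎

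## APPENDIX D. PROOFS OF THE LOWER BOUNDS

Throughout, $\mu=0$ and $\varphi_e=1+2\Phi$.

*Proof of Theorem 3.* Let $\mathcal B$ be the convex set of $n\times n$ matrices with $\|H\|_{\rm op}\le1$ and $|H_{ij}|\le n^{-1/2}$. Through (1), each $H\in\mathcal B$ defines an instance of $\mathcal M(6,\alpha)$, with density $p_H$. Let $\Gamma$ have independent standard normal entries. As a prior, take $H$ to be the Frobenius projection of $\Gamma/\sqrt n$ onto $\mathcal B$.

*The optimum.* The projection maximizes $\langle H,\Gamma/\sqrt n\rangle-\|H\|_F^2/2$ over $\mathcal B$. The operator norm of a random sign matrix is $(2+o(1))\sqrt n$ in probability (Yin et al., 1988). Thus, with probability tending to one, $\operatorname{sign}(\Gamma)/(3\sqrt n)$ lies in $\mathcal B$ and has objective value at least $n/6$, while $\|\Gamma/\sqrt n\|_F\le2\sqrt n$.

On this event, $\|H\|_F\ge\sqrt n/12$. By (2), the prior mean of $\mathrm{OPT}$ is at most $6n-c_1\theta n$ for large $n$, with an absolute constant $c_1>0$.

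*The information in the data.* Let $P_k$ be the prior mixture of the laws of $k$ independent complete observations of $Y$. Put $a_k=\mathrm{KL}(P_k\,\|\,p_0^{\otimes k})$. Gaussian integration gives

$$\int\frac{p_Hp_{H'}}{p_0}=\det(I-\theta^2HH'^\top)^{-1}.$$

With $H'$ an independent copy of $H$, Jensen's inequality yields

$$a_k\le\log\mathbb E\,e^{-kU},\qquad U=\log\det(I-\theta^2HH'^\top).$$

Fix $H'$. On $\mathcal B$, the gradient of $U$ in $H$ has Frobenius norm at most $\frac43\theta^2\sqrt n$. Since projection is a contraction, $U$ is $\frac43\theta^2$-Lipschitz in $\Gamma$. An $l$-Lipschitz function of independent standard normals is sub-Gaussian with variance proxy $l^2$ (Boucheron et al., 2013, Theorem 5.5). Hence

$$\mathbb E\,e^{t(U-\mathbb EU)}\le e^{t^2\theta^4}\qquad(t\in\mathbb R).$$

The law of $H$ is invariant under independent sign changes of its rows. The determinant is affine in each of these signs, so $\mathbb E\,e^U=1$. Taking $t=1$ gives $\mathbb EU\ge-\theta^4$. Taking $t=-k$ and averaging over $H'$ then gives $a_k\le2k^2\theta^4$.

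Let $Q_m$ be the predictive law of a new copy of $Y$ given $m$ complete observations. The chain rule gives $\mathbb E\,\mathrm{KL}(Q_m\|p_0)=a_{m+1}-a_m$. These increments are nondecreasing, by exchangeability and convexity. Therefore

$$\mathbb E\,\mathrm{KL}(Q_m\|p_0)\le\frac{a_{2m+1}}{m+1}\le8(m+1)\theta^4.$$

*Conclusion.* The law of a trip with at most $n$ edges does not depend on $H$, so such trips act only as a random seed. Replace the $m\le cn/\theta^2$ longer trips by complete observations, which can only help the procedure.

Under $p_0$, the travel time of any policy is a sum of $3n$ independent uniform variables on $(1,3)$. It has mean $6n$ and sub-Gaussian variance proxy $3n$. By the variational formula for relative entropy, its mean under $Q_m$ is at least $6n-\sqrt{6n\,\mathrm{KL}(Q_m\|p_0)}$.

The prior mean of $\mathbb E\,T^{\hat\pi}$ is thus at least

$$6n-\theta^2\sqrt{48n(m+1)}\ge6n-c_1\theta n/2,$$

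for small $c$ and large $n$. Some $H$ therefore has $\mathbb E\,T^{\hat\pi}-\mathrm{OPT}\ge c_1\theta n/2$. Since $\mathrm{OPT}\le6n$, the theorem follows. ∎

*Proof of Theorem 4.* Consider 3-CNF formulas with three distinct variables per clause and exactly five occurrences of each variable. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most a fraction $1-\delta_0$ of the clauses can be satisfied (Feige, 1998).

Take such a formula with $m$ clauses. Let $k$ be a power of four that exceeds a large absolute constant and satisfies $k^{1/2-\alpha}\ge m^\alpha$. It can be chosen polynomial in $m$. Let $H$ be a normalized $k\times k$ Hadamard matrix.

The network is a series of one-way gadgets. First, each variable offers two parallel roads of $k$ edges, one for each literal $\lambda$. Their latent vectors $Y^\lambda$ are independent and standard normal.

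Next, each clause offers three parallel roads, one for each of its literals. Such a road has $k/8$ stages with two parallel edges each. Assign distinct rows of $H$ to the at most $5k/8$ stages associated with a literal $\lambda$. At the stage with row $j$, the two latent values are $U$ and $-U$, each plus independent standard normal noise, where $U=(HY^\lambda)_j$. The variables $U$ of different stages are independent.

Every route has the same length $L\le km$. Distinct edges on a common route have covariance $0$ or $\pm k^{-1/2}$, and $k^{-1/2}\le L^{-\alpha}$. Moreover, $Y$ is the image of a standard normal vector under a matrix whose inverse has norm at most $1+\sqrt2$. Thus $\Sigma\succeq I/6$, and the instance lies in $\mathcal M(6,\alpha)$.

Given the history, the next edge has expected time $2$, except on a clause road whose literal's variable road was taken. There $U$ is known, and the better edge has expected time $2-g(U)$, where

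$$g(U)=2\Phi(|U|/\sqrt2)-1\in[0,1].$$

Put $\gamma=\mathbb Eg(U)>0$. On each of the $3m$ clause roads, the sum of the values $g(U)$ has expected absolute deviation at most $\sqrt k$ from $\gamma k/8$.

The variable roads taken always define a truth assignment. If $s^*$ is the largest number of simultaneously satisfiable clauses, it follows that

$$2L-\frac{\gamma ks^*}8-3m\sqrt k\ \le\ \mathrm{OPT}\ \le\ 2L-\frac{\gamma ks^*}8 .$$

For large $k$, the optima in the two cases differ by at least $\gamma\delta_0km/16$, while both are at most $2km$. ∎
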